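# Spatial Random Sampling after Gaussian Embedding: A Johnson–Lindenstrauss Lemma for Voronoi Cell Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial Random Sampling (SRS) with replacement selects each data column with probability proportional to the area of its spherical Voronoi cell. This paper determines how well these probabilities survive a Gaussian embedding into $p\ge2$ dimensions. For a large number $N_2$ of pairwise non-parallel columns, the worst-case expected $\ell_1$ error is of order $\min\{1,\log N_2/\sqrt p\}$. The required dimension is therefore of order $\log^2N_2$, whereas $\log N_2$ suffices for distances. For the probabilities of $s$ fixed clusters, the expected error is $O((w^2+\log s)/\sqrt p)$, where $w$ is the Gaussian width of the normalized data. This bound needs no separation and does not involve the cluster populations. When the probabilities are averaged over the embedding, the error is $O(w^4/p)$ even for individual columns, and this order is attained.

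## I. Introduction

Data sketches are often built in two stages: a random embedding shortens the columns, and a sampler keeps a few of them. Rahmani and Atia [1] introduced a sampler suited to unbalanced data, SRS, which normalizes the columns and selects the one best aligned with a random direction. They proposed running it on embedded data, and observed that its sampling pattern persisted while those of matrix approximation methods did not. They gave no guarantee. This paper asks how many dimensions a Gaussian embedding needs in order to preserve the sampling probabilities.

Classical results preserve distances [2], norms on sets of small Gaussian width [3], or approximate nearest neighbors [4]. SRS depends on the *exact* nearest neighbor, whose identity can be lost under projection [5]. The question is whether its distribution survives. Random sections of a fixed spherical set [6] and Gaussian images of cones [7] have been studied before. Here, however, the columns are renormalized after the embedding, so the cells themselves change.

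The closest results are in statistics. Gaussian approximations for the maximizing index of general random sums are given in [8], [9]. Imai [10] approximates the *value* of a studentized maximum by that of a Gaussian maximum under a condition that reads $w^4/p\to0$ in our notation. For Gaussian samples, Theorem 1 below controls the *location* of that maximum in total variation, with the optimal rate and no dependence on the number of coordinates. Theorem 2 treats a single realized embedding. We know of no earlier version of either bound.

The proofs bound each cell from above by a tangent inequality in its facet offsets, and then use the fact that the cells have total mass one. Mulgund [11] used such a tangent inequality for an extremal problem on Gaussian maxima. Our variance bound follows the hypercontractive approach of Klartag and Regev [6], combined with Wang's Harnack inequality [13].

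For notation, $\|\cdot\|$ is the Euclidean norm and $z_+=\max(z,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## II. Sampling from Embedded Data

### A. Sampling probabilities

Let $x_1,\dots,x_{N_2}\in\mathbb R^{N_1}$ be the normalized data columns.

**Assumption 1.** No two columns are parallel, and $N_2\ge2$. The matrix $S\in\mathbb R^{p\times N_1}$, with $p\ge2$, has independent $\mathcal N(0,1)$ entries. Sampling is with replacement.

**Definition 1.** For a standard Gaussian vector $g$, let $M=\max_j|\langle g,x_j\rangle|$, and let $I$ be the maximizing index. Put $w=\mathbb EM$ and $\pi_i=\mathbb P[I=i]$. For $\phi$ uniform on $\mathbb S^{p-1}$ and independent of $S$, put
$$\pi_i(S)=\mathbb P\Big[\,i=\arg\max_j\frac{|\langle\phi,Sx_j\rangle|}{\|Sx_j\|}\;\Big|\;S\Big].$$
For an index set $A$, write $\pi_A=\sum_{i\in A}\pi_i$, and define $\pi_A(S)$ likewise.

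Thus $\pi$ and $\pi(S)$ are the laws of one SRS draw before and after the embedding.

### B. Analysis of the embedding dimension

The first theorem bounds the bias of the embedding.

**Theorem 1.** *Under Assumption 1,*
$$\|\mathbb E\,\pi(S)-\pi\|_1\le C\,w^4/p .$$

**Remark 1.** By rotation invariance, $\mathbb E\pi(S)$ can be computed with $\phi=(1,\dots,1)/\sqrt p$. It is therefore the law of the index of the largest absolute $t$-statistic from $p$ independent centered Gaussian observations with correlations $\langle x_i,x_j\rangle$. The corresponding law for known variances is $\pi$.

In practice, one matrix $S$ is used for all draws. The second theorem covers this case.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\mathcal A$ be a fixed partition of the columns into $s$ clusters, and let $H=\sum_{A\in\mathcal A}\pi_A\log(1/\pi_A)\le\log s$. Then*
$$\mathbb E\sum_{A\in\mathcal A}|\pi_A(S)-\pi_A|\le C\,\frac{w^2+H}{\sqrt p}.$$

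The next two examples show that a worst-case guarantee needs both $p\gg w^4$ and $p\gg H^2$.

**Example 1:** The data lie in mutually orthogonal subspaces. The first cluster $A$ consists of fine nets of the unit spheres of several $k$-dimensional subspaces. The second consists of fine nets of the unit circles of several planes.

**Lemma 3.** *For every even $k\ge C$ and every $p\ge k^2$, there is a data set as in Example 1 with $w^2\asymp k$ and $\mathbb E\pi_A(S)-\pi_A\ge c\,k^2/p$.*

Hence Theorem 1 is sharp. At $p=k^2$, the embedding moves a constant amount of probability toward the subspaces of higher dimension.

**Example 2:** The columns are $x_j=(e_0+\delta e_j)/\sqrt{1+\delta^2}$, where $e_0,\dots,e_{N_2}$ are standard basis vectors.

**Lemma 4.** *For $N_2\ge C$, $p\ge2$ and sufficiently small $\delta>0$, Example 2 has $w\le1$ and $\mathbb E\|\pi(S)-\pi\|_1\ge c\min\{1,\log N_2/\sqrt p\}$.*

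Since $w^2\le2\log(2N_2)$, Theorem 2 with singleton clusters gives a matching upper bound.

**Corollary 5.** *For $N_2\ge C$ and $p\ge2$, over all data sets of $N_2$ columns satisfying Assumption 1, in any ambient dimension,*
$$\sup\ \mathbb E\|\pi(S)-\pi\|_1\asymp\min\{1,\log N_2/\sqrt p\}.$$

### C. Balanced sketching

Suppose the $s$ clusters lie in subspaces of dimension at most $k$. Then $w\le\sqrt k+\sqrt{2\log s}$. By Theorem 2, the expected $\ell_1$ error of the cluster probabilities is at most $\eta$ once
$$p\ge C\eta^{-2}(k+\log s)^2 .$$
The subspaces may intersect or be linearly dependent, and their populations are arbitrary. Whatever balance SRS achieves on the original data is retained up to this error.

### D. Computational complexity

Drawing $n$ samples from the original data costs $O(nN_1N_2)$. Embedding and then sampling costs $O(p(N_1+n)N_2)$, which is smaller when $p\ll\min(n,N_1)$.

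Random sign matrices are a cheaper option considered in [1]. They admit no guarantee of the above kind.

**Lemma 6.** *Let $S$ instead have independent uniform $\pm1$ entries. For every $p\ge2$, there are a data set with $w\le1$ and a cluster $A$ such that $\pi_A\ge0.9$ and $\mathbb E\pi_A(S)\le0.1$, however ties are broken.*

### E. Discussion and conclusion

For Gaussian embeddings, preserving Voronoi cell areas to a small constant accuracy takes, in the worst case, the square of the Johnson–Lindenstrauss dimension. The constants have not been optimized, so the theorems do not certify the very small dimensions used in the experiments of [1]. Sampling without replacement is not covered.

## III. Proofs

### A. Preliminaries

Put
$$\varepsilon=w^2/\sqrt p,\qquad T=w\,\varepsilon^{-1/4},\qquad\text{so that }T^4=\varepsilon p .$$
The left sides in Theorems 1 and 2 are at most $2$. In proving them, we may therefore assume that $\varepsilon$ is below a small absolute constant. Since $w^2\ge2/\pi$, both $p$ and $T$ are then large, and $1/p\le C\varepsilon^2$.

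We use four standard facts.

**(F1)** Gaussian concentration gives $\mathbb Ee^{\lambda(M-w)}\le e^{\lambda^2/2}$ for all real $\lambda$. Consequently $\mathbb EM^8\le Cw^8$, $\mathbb Ee^{(M+1)^2/8}\le e^{Cw^2}$, and $\mathbb P[M\ge n]\le e^{nw-n^2/2}$ for $n\ge0$. Markov's inequality gives $\mathbb P[M>T/2]\le C\varepsilon^2$.

**(F2)** Gordon's theorem [3] gives $\mathbb P[\min_j\|Sx_j\|\le\sqrt{p-1}-w-r]\le e^{-r^2/2}$ for $r>0$. Thus the event $\mathcal E=\{\min_j\|Sx_j\|\ge\sqrt p/2\}$ has probability at least $1-e^{-cp}$.

**(F3)** Under Minkowski combinations of convex sets in $\mathbb R^n$, the logarithm of Gaussian measure is concave. For the Cauchy measure $\mu$, with density proportional to $(1+\|v\|^2)^{-(n+1)/2}$, the reciprocal $1/\mu$ is convex [12].

**(F4)** The operator $U_rF(y)=\mathbb EF(ry+\sqrt{1-r^2}\,g)$ satisfies $\|U_rF\|_{1+(q-1)/r^2}\le\|F\|_q$ in Gaussian $L^q$ norms, for $q>1$ and $0<r\le1$ [14].

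**The original cells.** Let $\mathcal X_i=\{\pm x_j:j\ne i\}$. For $\xi\in[0,\infty)^{\mathcal X_i}$, define
$$K_i(\xi)=\{v\in x_i^\perp:\ \langle v,x\rangle\le\xi_x(1-\langle x,x_i\rangle)\ \text{ for all }x\in\mathcal X_i\},\qquad K_i=K_i(\mathbf 1).$$
Let $\gamma_i$ be standard Gaussian measure on $x_i^\perp$, and let $\rho(t)=\sqrt{2/\pi}\,e^{-t^2/2}$ for $t>0$. Write $\pm g=tx_i+b$ with $t>0$ and $b\perp x_i$. Up to null events, $I=i$ exactly when $b\in tK_i$. Hence
$$\mathbb P[I=i,\ M\in dt]=\rho(t)\,\gamma_i(tK_i)\,dt. \tag{1}$$

### B. The cells after embedding

Fix $S$ and $i$, and let $e=Sx_i/\|Sx_i\|$. Write
$$\pm\phi=e\sin a+f\cos a,\qquad a\in[0,\pi/2].$$
The unit vector $f$ is uniform in $e^\perp$ and independent of $a$. When $a<\pi/4$, put $t=\frac{\sqrt p}2\tan2a$. The triple $(i,f,t)$ determines $\pm\phi$.

The density of $a$ is $2\nu_p\cos^{p-2}a$, where $\sqrt{2\pi}\,\nu_p=\mathbb E\chi_{p-1}=\sqrt p\,(1+O(1/p))$. So $t$ has the sub-probability density
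$$h(t)=\frac{2\nu_p\cos^{p-2}a}{\sqrt p\,(1+4t^2/p)} .$$
Using $a=t/\sqrt p+O(t^3/p^{3/2})$ and $\log\cos a=-a^2/2+O(a^4)$, we obtain
$$\big|\log(h(t)/\rho(t))\big|\le C(1+t^4)/p\le C\varepsilon\qquad(0<t\le2T). \tag{2}$$

Given $S$, define a measure $\Lambda$ on triples by summing over $i$, taking $f$ uniform on the unit sphere of $(Sx_i)^\perp$, and giving $t$ the density $\rho$. On $\mathcal E$, let $\mathcal W$ be the set of triples with $t\le2T$ whose direction $\phi$ selects the index $i$. Off $\mathcal E$, let $\mathcal W$ be empty.

For fixed $i$, consider the joint law of $S$ and $f$. Put $b=S^Tf$ and $S^\circ=S-ff^TS$. The restriction of $S$ to $x_i^\perp$ is independent of $(Sx_i,f)$. Therefore
$$b\sim\gamma_i,\quad\text{independently of }(Sx_i,f,S^\circ). \tag{3}$$
For $x\in\mathcal X_i$, define
$$\xi_x=\mathbf 1\{\|Sx_i\|\ge\sqrt p/2\}\ \frac{\|S^\circ x\|-\langle e,S^\circ x\rangle}{\sqrt p\,(1-\langle x,x_i\rangle)}\ \ge0 .$$
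By (3), $\xi$ is independent of $b$.

**Lemma 7.** *If $(i,f,t)\in\mathcal W$, then $b\in tK_i(\xi)$. Moreover, $\mathbb E\xi_x\le1$ and*
$$\mathbb E\,e^{\lambda\sqrt p\,|\xi_x-1|}\le Ce^{C\lambda^2}\qquad(0\le\lambda\le c\sqrt p). \tag{4}$$

*Proof.* Let $\tau=\tan a<1$, $v_1=\langle e,Sx\rangle$, $v_2=\langle b,x\rangle$ and $v_3=\|S^\circ x\|\ge|v_1|$. If $i$ is selected, then $(\tau v_1+v_2)^2\le\tau^2(v_3^2+v_2^2)$. Completing the square gives
$$\big((1-\tau^2)v_2+\tau v_1\big)^2\le\tau^2v_1^2+(1-\tau^2)\tau^2(v_3^2-v_1^2)\le\tau^2v_3^2 .$$
Thus $v_2\le\frac{\tau}{1-\tau^2}(v_3-v_1)=\frac t{\sqrt p}(v_3-v_1)$, which is the first claim.

Let $R=\|Sx_i\|$, and let $\theta\in(0,\pi)$ be the angle between $x$ and $x_i$. We have $\mathbb Ev_3\le\mathbb ER\le\sqrt p$ and $\mathbb Ev_1=\cos\theta\,\mathbb ER$. Hence $\mathbb E\xi_x\le1$.

For (4), write $S^\circ x=R\cos\theta\,e+\sin\theta\,(ze+y)$, where $z\sim\mathcal N(0,1)$ and $y$ is standard Gaussian in $\{e,f\}^\perp$. Put
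$$\alpha=\frac{v_1}{\sqrt p},\qquad q=\frac{\|y\|}{\sqrt p},\qquad \ell=\sqrt{\alpha^2+q^2\sin^2\theta},\qquad \Delta=\Big|\frac R{\sqrt p}-1\Big|+\frac{|z|}{\sqrt p}+|q-1| .$$
Then $|\alpha-\cos\theta|\le\Delta$, $|\ell-1|\le\Delta$, and $\mathbb P[\Delta>v]\le Ce^{-cpv^2}$. It suffices to prove $|\xi_x-1|\le C(\Delta+\Delta^2)$.

This is clear if $R<\sqrt p/2$. Otherwise,
$$\xi_x=\frac{\ell-\alpha}{1-\cos\theta}=\frac{(1+\cos\theta)q^2}{\ell+\alpha}.$$
If $\cos\theta\le1/2$, the first expression gives $|\xi_x-1|\le4\Delta$. If $\cos\theta>1/2$, there are three cases.

- If $\Delta\le1/4$, the second expression gives $|\xi_x-1|\le C\Delta$.
- If $\Delta>1/4$ and $\alpha\ge1/8$, it gives $\xi_x\le8q^2\le C\Delta^2$.
- If $\Delta>1/4$ and $\alpha<1/8$, then $R\cos\theta/\sqrt p\ge1/4$ forces $\Delta\sin\theta\ge1/8$. Also $\ell-\alpha\le(q+2\Delta)\sin\theta$ and $1-\cos\theta\ge\frac12\sin^2\theta$. Hence $\xi_x\le16\Delta(1+3\Delta)$. ∎

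### C. Random displacement of the facets

The next lemma allows arbitrary dependence between the facets, and their number does not enter.

**Lemma 8.** *For each $i$, let $\xi\in[0,\infty)^{\mathcal X_i}$ be any random vector whose entries satisfy (4) and $\mathbb E\xi_x\le1+\beta$, where $\beta\ge0$. Put $q_i=\int_0^{2T}\rho(t)\,\mathbb E\gamma_i(tK_i(\xi))\,dt$. Then*
$$\sum_i(q_i-\pi_i)_+\le C(w^2\beta+\varepsilon^2).$$

*Proof.* By Jensen's inequality, every deterministic convex combination $\bar\xi$ of the entries satisfies (4). Thus
$$\mathbb E|\bar\xi-1|^4\le C/p^2,\qquad \mathbb P[\sqrt p\,|\bar\xi-1|>k]\le Ce^{-c\min(k^2,\,k\sqrt p)}. \tag{5}$$

*Step 1: the tangent bound.* The measure $\mu_i(K)=\int_0^\infty\rho(t)\gamma_i(tK)\,dt$ is the Cauchy measure on $x_i^\perp$. We have $\mu_i(uK_i)=\int u^{-1}\rho(t/u)\gamma_i(tK_i)\,dt$. By (1), its value at $u=1$ is $\pi_i>0$, and its derivative there is $\pi_i\kappa_i$, where
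$$\kappa_i=\mathbb E[M^2\mid I=i]-1\ge0,\qquad\sum_i\pi_i\kappa_i\le Cw^2,\qquad\sum_i\pi_i\kappa_i^2\le Cw^4. \tag{6}$$

We have $K_i(\lambda\xi+(1-\lambda)\xi')\supseteq\lambda K_i(\xi)+(1-\lambda)K_i(\xi')$ for $\lambda\in[0,1]$. By (F3), the function $1/\mu_i(K_i(\cdot))$ is convex. It is also nonincreasing in each coordinate. A subgradient at $\mathbf 1$ therefore has nonpositive entries, and these sum to $-\kappa_i/\pi_i$. So, for a deterministic convex combination $\bar\xi$,
$$\frac1{\mu_i(K_i(\xi))}\ge\frac{1-y}{\pi_i},\qquad y=\kappa_i(\bar\xi-1).$$

Let $B_i=\{|y|>1/2\}$. Off $B_i$ we have $(1-y)^{-1}\le1+y+2y^2$, and this polynomial is positive everywhere. Consequently,
$$\mathbb E\big[\mu_i(K_i(\xi))\mathbf 1_{B_i^c}\big]\le\pi_i\big(1+\kappa_i\beta+C\kappa_i^2/p\big). \tag{7}$$
By (5), we also have $\mathbb P[B_i]^{1/2}\le C\kappa_i^2/p$.

*Step 2: the exceptional event.* Put $u_k=1+k/\sqrt p$, and fix $t$ and $k$. The function $\log\gamma_i(tK_i(\cdot))$ is concave and nondecreasing. A supergradient at $u_k\mathbf 1$ gives a deterministic convex combination $\bar\xi'$ such that
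$$\bar\xi'\le u_k\quad\Longrightarrow\quad\gamma_i(tK_i(\xi))\le\gamma_i(tu_kK_i).$$
Split according to the least integer $k\ge1$ for which the inequality on the right holds. By (5) and the Cauchy–Schwarz inequality,
$$\int_0^{2T}\rho(t)\,\mathbb E\big[\gamma_i(tK_i(\xi))\mathbf 1_{B_i}\big]dt\le C\,\mathbb P[B_i]^{1/2}\sum_{k\ge1}e^{-c\min(k^2,\,k\sqrt p)}J_{ik}, \tag{8}$$
where, by (1),
$$J_{ik}=\int_0^{2T}\rho(t)\gamma_i(tu_kK_i)\,dt\le\mathbb E\big[e^{M^2(1-u_k^{-2})/2};\ I=i,\ M\le2Tu_k\big].$$

If $k\le\sqrt p$, the exponent is at most $16T^2k/\sqrt p\le16k$. So $J_{ik}\le e^{16k}\pi_i$, and these terms contribute at most $C\pi_i\kappa_i^2/p$ to (8).

If $k>\sqrt p$, then (F1) and $T(w+1)\le C\sqrt p$ give
$$\sum_iJ_{ik}\le\sum_{0\le n\le4Tk/\sqrt p}e^{(n+1)^2/2}\,e^{nw-n^2/2}\le Ce^{Ck}.$$
Summed over $i$ and $k$, these terms contribute at most $Ce^{-cp}$. Adding (7) and (8) and using (6) proves the lemma. ∎

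### D. Proof of Theorem 1

Associate with $\phi$ the triple of its selected index, when that triple is defined. Given $S$, the law of this triple has density $h/\rho$ with respect to $\Lambda$ on $\mathcal W$.

The variable $M'=\max_j|\langle S^T\phi,x_j\rangle|$ has the law of $M$. On $\mathcal E$, the selected index satisfies $\sin a\le2M'/\sqrt p$. If in addition $M'\le T/2$, or if the triple lies in $\mathcal W$, then $a\le\pi/8$, and so $t\le2\sqrt p\sin a\le4M'$. By (F1) and (F2), the triple lies in $\mathcal W$ with probability at least $1-C\varepsilon^2$, and
$$\mathbb E\int_{\mathcal W}(1+t^4)\,\frac h\rho\,d\Lambda\le Cw^4 .$$

Let $\hat\pi_i(S)$ be the $\Lambda$-measure of the triples in $\mathcal W$ with index $i$. The last two bounds and (2) give
$$\mathbb E\|\hat\pi(S)-\pi(S)\|_1\le C\varepsilon^2,\qquad\text{and hence}\qquad|\mathbb E\Lambda(\mathcal W)-1|\le C\varepsilon^2. \tag{9}$$
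By Lemma 7 and (3), $\mathbb E\hat\pi_i(S)\le q_i$. Lemma 8 with $\beta=0$ then gives $\sum_i(\mathbb E\pi_i(S)-\pi_i)_+\le C\varepsilon^2$. Both vectors sum to one, so their $\ell_1$ distance is twice this sum. ∎

### E. Proof of Theorem 2

We first need a smoothing estimate that permits an arbitrary shift of length at most $M+1$.

**Lemma 9.** *Let $g$ be conditioned on an event of probability $P/2$, where $0<P\le1$, and put $L=w^2+\log(1/P)$. Let $V$ be a random vector with $\|V-g\|\le M+1$, and with a bounded density $m$ relative to Gaussian measure. Then $\Psi(r)=\langle m,U_rm\rangle$ satisfies*
$$\tfrac12\big(\Psi(r)+\Psi(-r)\big)\le1+Cr^2L^2e^{C|r|L}\qquad(|r|\le1/25).$$

*Proof.* Let $0<r\le1/25$, and let $F\ge0$ with $\|F\|_2=1$. Put $G=(U_{\sqrt r}F^{3/2})^{2/3}$. Shifting the Gaussian variable and applying Hölder's inequality with exponents $3/2$ and $3$ gives the Harnack inequality
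$$U_{\sqrt r}F(y+z)\le G(y)\,e^{r\|z\|^2/(1-r)}\le G(y)\,e^{4r\|z\|^2/3}.$$
Since $\|F^{3/2}\|_{4/3}=1$, (F4) gives $\|G\|_{1/(2r)}\le1$. Write $\mathbb E'$ for expectation under the conditioning. Jensen's inequality and (F1) give
$$(\mathbb E'G(g)^2)^{1/2}\le(2/P)^{2r},\qquad\mathbb E'e^{8r(M+1)^2/3}\le(2e^{Cw^2}/P)^{64r/3}.$$
By Cauchy–Schwarz, $\langle U_{\sqrt r}m,F\rangle=\mathbb E'U_{\sqrt r}F(V)\le e^{CrL}$. Thus $\Psi(r)=\|U_{\sqrt r}m\|_2^2\le e^{CrL}$.

The Hermite expansion gives $\Psi(r)=1+\sum_{k\ge1}W_kr^k$ with $W_k\ge0$. Put $r_1=1/(50L)\le1/25$. For $|r|\le r_1$, the even part of $\Psi$ is at most $1+(r/r_1)^2\Psi(r_1)$. For $r_1\le|r|\le1/25$, it is at most $\Psi(|r|)\le(r/r_1)^2e^{C|r|L}$. ∎

*Step 1: replacing the embedded cells by the original ones.* Define
$$\mathcal V=\{(i,f,t):S^Tf\in tK_i\},\qquad\mathcal V_u=\{(i,f,t):t\le2T,\ S^Tf\in utK_i\}\quad(\tfrac12\le u\le1).$$
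By (1) and (3), the part of $\mathcal V$ with index $i$ has expected $\Lambda$-measure $\pi_i$.

The variables $\xi'_x=\max(\xi_x,u)$ satisfy (4). Using $z_+\le e^z$, we get
$$\mathbb E\xi'_x\le1+\mathbb E(u-\xi_x)_+\le1+Cp^{-1/2}e^{-\sqrt p\,(1-u)}.$$
On $\mathcal V_u\cup\mathcal W$ we have $b\in tK_i(\xi')$. Bound the expected measure of this union by Lemma 8, and subtract that of $\mathcal W$ using (9). This yields
$$\mathbb E\Lambda(\mathcal V_u\setminus\mathcal W)\le C\big(\varepsilon^2+\varepsilon\,e^{-\sqrt p\,(1-u)}\big). \tag{10}$$

Now fix $u=1-T^{-2}$. Then $\sqrt p\,(1-u)=\varepsilon^{-1/2}$, so the bound in (10) is $C\varepsilon^2$. Define
$$\mathcal G=\{(i,f,t)\in\mathcal V:\ t\le T,\ (i,f,t/u)\in\mathcal W\}.$$
For $t'\le2T$ we have $\rho(ut')\le e^4\rho(t')$. Substituting $t=ut'$ gives
$$\mathbb E\Lambda(\mathcal V\setminus\mathcal G)\le\mathbb P[M>T]+e^4\,\mathbb E\Lambda(\mathcal V_u\setminus\mathcal W)\le C\varepsilon^2. \tag{11}$$
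Since $\mathcal G\subseteq\mathcal V_1$, (10) also gives $\mathbb E\Lambda(\mathcal G\setminus\mathcal W)\le C\varepsilon$. Both $\mathcal G$ and $\mathcal W$ have expected measure $1+O(\varepsilon^2)$. Therefore
$$\mathbb E\Lambda(\mathcal G\,\triangle\,\mathcal W)\le C\varepsilon. \tag{12}$$

On $\mathcal W$, the vector $f$ is within $2T/\sqrt p\le1/50$ of $\pm\phi$. The same substitution and (2) show that, for every unit vector $f_0$,
$$\Lambda\big(\mathcal G\cap\{|\langle f,f_0\rangle|\ge1/25\}\big)\le C\,\mathbb P_\phi[\,|\langle\phi,f_0\rangle|\ge1/50\,]\le Ce^{-cp}. \tag{13}$$

*Step 2: reweighting.* Put $\omega_i=\sqrt{2\pi}\,\nu_p/\|Sx_i\|$. The inverse moments of $\chi_p$ give $\mathbb E\omega_i=1$ and $\mathbb E(\omega_i-1)^2\le1/(p-2)$. Also, $\omega_i\le2$ on $\mathcal E$, and $\omega_i$ is independent of $b$. Define
$$Y_A=\int_{\mathcal G\cap\{i\in A\}}\omega_i\,d\Lambda,\qquad d_A=\pi_A-\mathbb EY_A=\mathbb E\int_{(\mathcal V\setminus\mathcal G)\cap\{i\in A\}}\omega_i\,d\Lambda\ \ge0 .$$
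Use (11) together with $\omega_i\le2+2(\omega_i-1)^2$ for the first bound below. Use (9), (12) and $\mathbb E|\omega_i-1|\le C\varepsilon$ for the second:
$$\sum_Ad_A\le C\varepsilon^2,\qquad\sum_A\mathbb E|Y_A-\pi_A(S)|\le C\varepsilon. \tag{14}$$

*Step 3: the second moment.* Fix a cluster $A$ with $L=w^2+\log(1/\pi_A)\le\sqrt p$. Write $Y_A^2$ as an integral over pairs of triples, and let $r=\langle f,f'\rangle$.

By (13), the pairs with $|r|\ge1/25$ contribute at most $Ce^{-cp}\pi_A$ in expectation. This is at most $C\pi_A^2/p$, because $\pi_A\ge e^{-\sqrt p}$.

For the remaining pairs, enlarge $\mathcal G$ to $\mathcal V$. For $0<\delta\le1$, define
$$m_\delta(v)=\frac1{\pi_A}\sum_{i\in A}\frac{\mathbf 1\{|\langle v,x_i\rangle|\le\delta\}}{\int_0^\delta\rho}\ \int_0^\infty\rho(t)\,\mathbf 1\{v-\langle v,x_i\rangle x_i\in tK_i\}\,dt .$$
This is the density, relative to Gaussian measure, of $V=g-Mx_I+\zeta x_I$. Here $g$ is conditioned on the event $\{I\in A,\ \langle g,x_I\rangle>0\}$, of probability $\pi_A/2$, and $\zeta$ is an independent standard normal conditioned on $|\zeta|\le\delta$. So Lemma 9 applies to $m_\delta$, uniformly in $\delta$.

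The inner integral in $m_\delta$ is continuous in $v$, since $0$ is interior to $K_i$. The uniform measure of the band $\{f\in\mathbb S^{p-1}:|\langle f,Sx_i\rangle|\le\delta\}$, divided by $\int_0^\delta\rho$, tends to $\omega_i$ as $\delta\to0$. For fixed $S$, the measure $\pi_Am_\delta(S^Tf)\,df$ therefore converges weakly to the $f$-marginal of $\omega_i\,d\Lambda$ on $\mathcal V\cap\{i\in A\}$.

For fixed unit vectors $f,f'$, the vectors $S^Tf$ and $S^Tf'$ are standard Gaussian with correlation $r$. The set $\{|r|<1/25\}$ is open. By the portmanteau theorem and Fatou's lemma, the remaining pairs contribute at most
$$\pi_A^2\,\liminf_{\delta\to0}\ \mathbb E\big[\mathbf 1\{|r|<1/25\}\,\langle m_\delta,U_rm_\delta\rangle\big]$$
in expectation, where $r$ is now the inner product of two independent uniform unit vectors. Its law is symmetric, and $\sqrt p\,r$ is sub-Gaussian with an absolute constant. Lemma 9 and $L\le\sqrt p$ yield
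$$\mathbb EY_A^2\le\pi_A^2(1+CL^2/p).$$

*Step 4: summation.* It follows that $\mathbb E(Y_A-\pi_A)^2\le C\pi_A^2L^2/p+2\pi_Ad_A$, and so
$$\mathbb E|Y_A-\pi_A|\le C\pi_AL/\sqrt p+\sqrt{2\pi_Ad_A}.$$
This also holds when $L>\sqrt p$, since the left side is at most $2\pi_A$. Summed over $A$, the first terms give $C(w^2+H)/\sqrt p$. The second terms give at most $(2\sum_Ad_A)^{1/2}\le C\varepsilon$. Now (14) completes the proof. ∎

### F. Proofs of the lower bounds

*Proof of Lemma 3.* Let $m=k/2$, $n=(p-2)/2$ and $\eta=m^2/n\le2/3$. Define
$$G(z)=e^{-z}\sum_{j<m}\frac{z^j}{j!},\qquad\tilde G(z)=e^{-z}\sum_{j<m}\binom nj\big(e^{z/n}-1\big)^j .$$
Take $s_1=\lceil1/G(5m)\rceil$ subspaces of dimension $k$ and $s_2=\lceil e^{5m}\rceil$ planes. Since $s_1\le s_2$, fine nets have $w^2\asymp k$. As the nets become dense, the largest score in each subspace converges, and the limits are almost surely distinct. It therefore suffices to treat the full unit spheres.

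Before the embedding, score each subspace by half the squared norm of the projection of $g$ onto it. The scores are independent. They are standard exponential for the planes, and have tail function $G$ for the other subspaces.

After the embedding, the subspaces are independent and uniformly oriented. The squared norm $y$ of the projection of $\phi$ onto a subspace of dimension $2l$ has law $\mathrm{Beta}(l,n-l+1)$, with tail $\sum_{j<l}\binom njy^j(1-y)^{n-j}$. Use the increasing score $z=-n\log(1-y)$. The planes again have standard exponential scores, and the other subspaces have tail $\tilde G$.

With $Z$ the maximum of $s_2$ independent standard exponentials, it follows that
$$\mathbb E\pi_A(S)-\pi_A=\mathbb ED(Z),\qquad D=(1-G)^{s_1}-(1-\tilde G)^{s_1}.$$

The ratio of the $j$th terms of $\tilde G$ and $G$ is
$$\Big(\frac{e^{z/n}-1}{z/n}\Big)^j\prod_{l<j}\Big(1-\frac ln\Big)\ge\exp\frac{jz/2-j^2}{n}.$$
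Hence $\tilde G\ge(1-\eta)G$ everywhere, which gives $D\ge-\eta s_1G(1-G/3)^{s_1-1}\ge-3\eta$.

For $z\ge4m$, every ratio is at least $1$, and the last is at least $1+m(m-1)/n$. The last term carries at least three quarters of $G$. So $\tilde G\ge(1+\eta/2)G$ and $D\ge0$ there.

On $[5m,5m+1]$, we have $1/e\le s_1G\le2$, and $G\le1/5$ by Markov's inequality. Thus $D\ge\frac\eta2s_1G(1-2G)^{s_1}\ge c\eta$ on this interval.

Finally, $\mathbb P[5m\le Z\le5m+1]\ge c$, whereas $\mathbb P[Z<4m]\le\exp(-e^m)$. For large $m$, we conclude that $\mathbb ED(Z)\ge c\eta\ge ck^2/p$. ∎

*Proof of Lemma 4.* By symmetry, $\pi$ is uniform. Also $w\to\sqrt{2/\pi}$ as $\delta\to0$. Put $y_j=Se_j$, and decompose $\pm\phi=e\sin a+f\cos a$ relative to $e=y_0/\|y_0\|$. As $\delta\to0$, the score of column $j$ is
$$\sin a+\delta\,\frac{\cos a}{\|y_0\|}\,\langle f,y_j\rangle+O(\delta^2). \tag{15}$$
So the selected index converges almost surely to $J=\arg\max_{j\ge1}\langle f,y_j\rangle$. We have $\|y_J\|^2=Z_*^2+Q$, where $Z_*$ is the maximum of $N_2$ independent standard normals and $Q\sim\chi^2_{p-1}$ is independent of it.

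Let $\psi(v)$ be $(v-p)/(10\sqrt p)$ clipped to $[-1,1]$. Testing $\pi(S)-\pi$ against the numbers $\psi(\|y_j\|^2)$ gives
$$\liminf_{\delta\to0}\mathbb E\|\pi(S)-\pi\|_1\ge\mathbb E\psi(Z_*^2+Q)-\mathbb E\psi(Z^2+Q),$$
where $Z$ is an independent standard normal. For large $N_2$, the independent events $Z_*^2\ge\log N_2$ and $|Q-p|\le5\sqrt p$ each have probability at least $1/2$. Comparing both terms with $\mathbb E\psi(Q)$ bounds the right side below by
$$\frac{\frac14\min(\log N_2,\,5\sqrt p)-1}{10\sqrt p}.$$
The minimum is at least $7$, and the claim follows. ∎

*Proof of Lemma 6.* Take the normalized columns $e_0+\delta e_j$ for $j\in A$ and $e_0+2\delta e_j$ for $j\in B$, where $A$ and $B$ are disjoint.

Choose $|B|$ so that, with probability at least $0.95$, all $2^p$ sign vectors occur among the $Se_j$ with $j\in B$. Apply the expansion (15) on this event. Up to a common positive factor, the largest first-order term is $2\|f\|_1$ in $B$ and at most $\|f\|_1$ in $A$. So $B$ is selected as $\delta\to0$.

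Before the embedding, the first-order terms are independent standard normals in $A$ and doubled standard normals in $B$. Choose $|A|$ so that the largest lies in $A$ with probability at least $0.95$. Then take $\delta$ small. ∎
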